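\documentclass{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\PG}{\Pi_{\Gamma}}
\newcommand{\GMOPCGM}{{\small\texttt{GMOPCGM}}}
\newcommand{\GCGPM}{{\small\texttt{GCGPM}}}

\title{Spectral conjugate gradient projection methods without Lipschitz\\
continuity: a counterexample and a short proof of the sharp result}
\author{Claude}
\date{Autonomous unpublished manuscript}

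\begin{document}
\maketitle

\begin{abstract}
The main theorem of Hamiss, Alshahrani and Syed (arXiv:2605.15570) asserts that their projection method \GMOPCGM{} converges on every solvable equation with a continuous monotone mapping. We show that this theorem is false, so that it has no proof at full strength, and we give a short proof of a corrected statement. The method converges if the mapping is also locally H\"older continuous with exponent greater than $(\sqrt5-1)/2$. At that exponent it can fail, already in the plane and for every choice of its parameters. The same short argument gives convergence under the original hypotheses when a restart is added. It also shows that the second method of those authors, \GCGPM, does not need the Lipschitz assumption they place on it.
\end{abstract}

\noindent\textit{Keywords:} Monotone equations, hyperplane projection, spectral conjugate gradient method, H\"older continuity, global convergence, counterexample.

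\medskip
\noindent\textit{MSC 2020:} 65H10, 65K05, 47H05, 90C56

\section{Introduction}\label{sec:intro}

Let $\Gamma\subset\R^n$ be closed and convex, and let $G\colon\R^n\to\R^n$ be continuous and monotone. This paper concerns iterative methods for the constrained equation
\begin{equation}\label{eq:problem}
  G(x)=0,\qquad x\in\Gamma.
\end{equation}

Many Jacobian-free methods for~\eqref{eq:problem} combine a conjugate gradient direction $p_k$ with the hyperplane projection step of Solodov and Svaiter~\cite{SS}. Such a method is known to converge, with no Lipschitz assumption, if its directions satisfy a sufficient descent condition and a bound $\norm{p_k}\le K\norm{G(x_k)}$. Jin, Wang and Deng~\cite[Section~2]{JWD} review this general result. Feng, Sun and Wang~\cite{FSW} and Ibrahim et al.~\cite{IAA} give particular methods that converge without Lipschitz continuity.

The work closest to ours is that of Hamiss, Alshahrani and Syed~\cite{HAS}; see also their earlier preprint~\cite{HAS0}. They introduce \GMOPCGM, a spectral version of the Perry-type method of Sabi'u et al.~\cite{Sabiu}, and \GCGPM, a spectral version of the method of Zheng et al.~\cite{Zheng}. Their main result \cite[Theorem~1]{HAS} states that the iterates of \GMOPCGM{} satisfy
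\begin{equation}\label{eq:claim}
  \liminf_{k\to\infty}\norm{G(x_k)}=0
\end{equation}
whenever~\eqref{eq:problem} has a solution. Their Theorems~2 and~3 state~\eqref{eq:claim} for \GMOPCGM{} and \GCGPM, respectively, when $G$ is also Lipschitz continuous.

The proof of the main result takes $\{p_k\}$ to be bounded, citing sufficient descent and the limit $\alpha_k\norm{p_k}\to0$, where $\alpha_k$ is the step size. These facts give no upper bound on $\norm{p_k}$. The upper bound in \cite[Lemma~8]{HAS} does not fill the gap: it assumes Lipschitz continuity, and it uses a curvature inequality that does not follow from monotonicity (Remark~\ref{rem:gap}).

We show that the gap cannot be filled. We therefore do not prove \cite[Theorem~1]{HAS} as stated. We refute it and prove the following.
\begin{enumerate}[label=(\roman*), nosep]
  \item \GMOPCGM{} converges to a solution if $G$ is locally H\"older continuous with exponent $\nu>\nu_*:=(\sqrt5-1)/2$ (Theorem~\ref{thm:holder}). This covers non-Lipschitz mappings and contains \cite[Theorem~2]{HAS}.
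  \item With a restart, \GMOPCGM{} converges under exactly the hypotheses of \cite[Theorem~1]{HAS} (Theorem~\ref{thm:restart}). This is an instance of the known general result, and here it takes one line.
  \item \GCGPM{} converges, unmodified, for every continuous monotone $G$ with a zero in $\Gamma$ (Theorem~\ref{thm:gcgpm}). This removes the Lipschitz assumption from \cite[Theorem~3]{HAS}.
  \item For every $n\ge2$ and every choice of parameters, \GMOPCGM{} violates~\eqref{eq:claim} on a solvable monotone problem with H\"older exponent $\nu_*$ (Theorem~\ref{thm:counter}). The range of exponents in~(i) is thus best possible.
\end{enumerate}

The three convergence proofs share one argument. A run that fails must have $\norm{p_k}\to\infty$, whereas a small change in the residual forces the next direction to be short. No eigenvalue analysis, a priori trust region bound or convergent subsequence of directions is needed. The first half adapts the standard estimates of~\cite{SS,JWD}, and the second is similar in spirit to Property~$(*)$ of Gilbert and Nocedal~\cite{GN}. The counterexample prescribes a run first and fits a mapping to it afterwards, a strategy used for minimization methods by Powell~\cite{Powell} and Dai~\cite{Dai}.

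Section~\ref{sec:prelim} fixes the notation and assumptions, and Section~\ref{sec:methods} recalls the two methods. The convergence proofs are in Section~\ref{sec:convergence} and the counterexample is in Section~\ref{sec:counter}. Section~\ref{sec:conclusion} sums up. No result of~\cite{HAS} is used in the proofs.

\section{Preliminaries}\label{sec:prelim}

The norm is Euclidean, and $G_k$ stands for $G(x_k)$. We write $\Pi_C$ for the projection onto a nonempty closed convex set $C$. It is nonexpansive and fixes the points of $C$.

\begin{definition}
Let $0<\nu\le1$. The mapping $G$ is \emph{$\nu$-H\"older} on a set $B$ if, for some $L$, we have $\norm{G(x)-G(y)}\le L\norm{x-y}^\nu$ for all $x,y\in B$. It is \emph{locally $\nu$-H\"older} if it is $\nu$-H\"older on every bounded set.
\end{definition}

The number $\nu_*=0.618\ldots$ is the positive root of $\nu(1+\nu)=1$. The hypotheses of \cite[Theorem~1]{HAS} are the first two of the following assumptions.

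\begin{assumption}\label{A1}
The set $S^*$ of solutions of~\eqref{eq:problem} is not empty.
\end{assumption}

\begin{assumption}\label{A2}
$G$ is continuous, and $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y\in\R^n$.
\end{assumption}

\begin{assumption}\label{A3}
$G$ is locally $\nu$-H\"older for some $\nu\in(\nu_*,1]$.
\end{assumption}

In Section~\ref{sec:counter} we use a standard consequence of Brouwer's theorem \cite[Section~9.1]{Evans}: if $G$ is continuous and $G(x)^T(x-\bar x)\ge0$ on a sphere $\norm{x-\bar x}=R>0$, then $G$ has a zero in the ball $\norm{x-\bar x}\le R$.

\section{The two methods}\label{sec:methods}

Both methods of~\cite{HAS} have the form of Algorithm~\ref{alg}. Since~\eqref{eq:claim} is a statement about infinite sequences, we set the stopping tolerance to zero; positive tolerances are treated in Remark~\ref{rem:tol}. By a \emph{run} we mean an infinite sequence of iterations, so that $G_k\ne0$ and $p_k$ is defined for every $k$.

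\begin{algorithm}[ht]
\caption{The projection scheme of~\cite{HAS}}\label{alg}
\begin{algorithmic}[1]
  \Require $x_0\in\R^n$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $\beta,\zeta,\tau>0$, $0<\zeta_1\le\zeta_2$, $0<\alpha_{\min}\le\alpha_{\max}$.
  \For{$k=0,1,2,\ldots$, as long as $G_k\neq0$,}
    \State Form the direction $p_k$, where $p_0=-G_0$.
    \State Let $\alpha_k$ be the largest $\alpha$ in $\A=\{\beta\rho^i:i=0,1,2,\ldots\}$ such that
    \begin{equation}\label{eq:ls}
      G(x_k+\alpha p_k)^Tp_k\le-\zeta\alpha\norm{p_k}^2\,\Pi_{[\zeta_1,\zeta_2]}(\norm{G(x_k+\alpha p_k)}).
    \end{equation}
    \State Put $z_k=x_k+\alpha_kp_k$ and $\mu_k=G(z_k)^T(x_k-z_k)/\norm{G(z_k)}^2$.
    \State Put $x_{k+1}=\PG(x_k-\gamma\mu_kG(z_k))$.
  \EndFor
\end{algorithmic}
\end{algorithm}

Write
\[
  s_k=z_k-x_k=\alpha_kp_k,\qquad u_k=\frac{p_k}{\norm{p_k}},\qquad y_k=G_{k+1}-G_k,\qquad v_k=y_k+\tau s_k,
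\]
and let $P_k=I-G_kG_k^T/\norm{G_k}^2$ be the orthogonal projector onto $G_k^\perp$. The direction of \GMOPCGM{} \cite[(10)--(14)]{HAS} is $p_{k+1}=-\lambda_{k+1}G_{k+1}+\theta_{k+1}P_{k+1}p_k$, where
\begin{gather*}
  \lambda_{k+1}=\Pi_{[\alpha_{\min},\alpha_{\max}]}\left(\max\left\{\frac{\norm{s_k}^2}{s_k^Tv_k},\frac{s_k^Tv_k}{\norm{v_k}^2}\right\}\right),\\
  \theta_{k+1}=\frac{(v_k-t^*_{k+1}s_k)^TG_{k+1}}{p_k^Tv_k},\qquad
  t^*_{k+1}=\lambda_{k+1}\frac{s_k^Tv_k}{\norm{s_k}^2}.
\end{gather*}
As $s_k$ and $p_k$ are positive multiples of $u_k$, this reads
\begin{equation}\label{eq:dir1}
  p_{k+1}=-\lambda_{k+1}G_{k+1}+\left(\frac{v_k^TG_{k+1}}{u_k^Tv_k}-\lambda_{k+1}u_k^TG_{k+1}\right)P_{k+1}u_k.
\end{equation}
The direction of \GCGPM{} \cite[(18)--(21)]{HAS} can be written in the same way as
\begin{equation}\label{eq:dir2}
  p_{k+1}=-\lambda_{k+1}G_{k+1}+\frac{w_k^T(G_{k+1}-\lambda_{k+1}q_k)}{u_k^Tw_k}\,u_k+\tau q_k,
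  \qquad q_k=\frac{u_k^TG_{k+1}}{u_k^Tw_k}\,w_k.
\end{equation}
Here $w_k=y_k+r_{k+1}p_k$, with scalars $r_{k+1}\ge1$ and $\lambda_{k+1}\in[\alpha_{\min},\alpha_{\max}]$ whose exact values will not matter. For \GCGPM{} we always assume $\alpha_{\min}>(1+\tau)/2$, as in~\cite{HAS}.

The first lemma is the descent property observed in~\cite{HAS}.

\begin{lemma}\label{lem:descent}
For either method there is $c>0$ such that
\begin{equation}\label{eq:descent}
  G_k^Tp_k\le-c\norm{G_k}^2\qquad\text{for all }k.
\end{equation}
For \GMOPCGM{} and $k\ge1$, moreover, $G_k^Tp_k=-\lambda_k\norm{G_k}^2$.
\end{lemma}
\begin{proof}
Any $c\le1$ works for $k=0$. The identity follows from $P_kG_k=0$. For \GCGPM,
\[
  G_{k+1}^Tp_{k+1}=-\lambda_{k+1}\bigl(\norm{G_{k+1}}^2+\norm{q_k}^2\bigr)+(1+\tau)G_{k+1}^Tq_k
  \le-\Bigl(\alpha_{\min}-\frac{1+\tau}2\Bigr)\norm{G_{k+1}}^2.\qedhere
\]
\end{proof}

By~\eqref{eq:descent} and continuity, \eqref{eq:ls} holds for all small $\alpha>0$. Hence $\alpha_k$ exists, and \eqref{eq:ls} gives $G(z_k)\ne0$ and $\mu_k>0$.

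\begin{lemma}\label{lem:short}
Suppose that $\norm{y_k}\le\tau\norm{s_k}/2$ in \GMOPCGM, or that $\norm{y_k}\le\norm{p_k}/2$ in \GCGPM. Then $\norm{p_{k+1}}\le(3+3\tau+10\alpha_{\max})\norm{G_{k+1}}$.
\end{lemma}
\begin{proof}
In the first case $\norm{v_k}\le\frac32\tau\norm{s_k}\le3u_k^Tv_k$. In the second, $\norm{w_k}\le\frac32r_{k+1}\norm{p_k}\le3u_k^Tw_k$, and so $\norm{q_k}\le3\norm{G_{k+1}}$. Now apply the triangle inequality to~\eqref{eq:dir1} or~\eqref{eq:dir2}.
\end{proof}

\begin{remark}\label{rem:gap}
Monotonicity gives $y_k^T(x_{k+1}-x_k)\ge0$. It does not give $y_k^Ts_k\ge0$, because $s_k$ is the step to $z_k$ and not to $x_{k+1}$. The bound $s_k^Tv_k\ge\tau\norm{s_k}^2$, on which the proof of \cite[Lemma~8]{HAS} rests, is therefore not available.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

The next two lemmas apply to any run of Algorithm~\ref{alg} whose directions satisfy~\eqref{eq:descent}. The first is the argument of Solodov and Svaiter~\cite{SS}, arranged so that it needs no bound on $p_k$.

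\begin{lemma}\label{lem:fejer}
Under Assumptions~\ref{A1} and~\ref{A2}, the sequences $\{x_k\}$ and $\{G_k\}$ are bounded, $y_k\to0$ and $s_k\to0$. If $\inf_k\norm{G_k}=0$, then $\{x_k\}$ converges to a point of $S^*$.
\end{lemma}
\begin{proof}
Put $h_k=\mu_k\norm{G(z_k)}$ and let $x^*\in S^*$. Monotonicity gives $G(z_k)^T(z_k-x^*)\ge0$, so $\mu_kG(z_k)^T(x_k-x^*)\ge h_k^2$. Since $\PG$ is nonexpansive,
\begin{equation}\label{eq:fejer}
  \norm{x_{k+1}-x^*}^2\le\norm{x_k-x^*}^2-\gamma(2-\gamma)h_k^2.
\end{equation}
Thus $\{x_k\}$ and $\{G_k\}$ are bounded and $h_k\to0$. For $k\ge1$ we have $x_k\in\Gamma$, so $\norm{x_{k+1}-x_k}\le\gamma h_k$. As $G$ is uniformly continuous on bounded sets, $y_k\to0$. By~\eqref{eq:ls} and monotonicity,
\begin{equation}\label{eq:sandwich}
  \zeta\zeta_1\norm{s_k}^2\le-G(z_k)^Ts_k=h_k\norm{G(z_k)}\le-G_k^Ts_k.
\end{equation}
The outer terms show that $\{s_k\}$ is bounded. Then so is $\{G(z_k)\}$, and $h_k\to0$ gives $s_k\to0$. Finally, if $\inf_k\norm{G_k}=0$, a subsequence of $\{x_k\}$ converges to some $x^*\in S^*$, and by~\eqref{eq:fejer} the whole sequence does.
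\end{proof}

\begin{lemma}\label{lem:blowup}
Under Assumptions~\ref{A1} and~\ref{A2}, if $\inf_k\norm{G_k}>0$, then
\begin{equation}\label{eq:blowup}
  \frac1{\norm{p_k}}=O\bigl(\norm{G(x_k+s_k/\rho)-G_k}+\norm{s_k}\bigr).
\end{equation}
In particular, $\norm{p_k}\to\infty$.
\end{lemma}
\begin{proof}
By~\eqref{eq:descent}, $\norm{p_k}\ge c\norm{G_k}$, so $\alpha_k=\norm{s_k}/\norm{p_k}\to0$. For large $k$ the step $\alpha_k/\rho$ therefore lies in $\A$ and fails~\eqref{eq:ls}, whence $-G(x_k+s_k/\rho)^Tu_k<\zeta\zeta_2\norm{s_k}/\rho$. It follows that
\[
  \frac{c\norm{G_k}^2}{\norm{p_k}}\le-G_k^Tu_k\le\norm{G(x_k+s_k/\rho)-G_k}+\frac{\zeta\zeta_2}{\rho}\norm{s_k}.
\]
The right side tends to zero by Lemma~\ref{lem:fejer} and uniform continuity.
\end{proof}

By these two lemmas, \emph{a run that does not converge to a solution has $\inf_k\norm{G_k}>0$ and $\norm{p_k}\to\infty$}. Each of the next three proofs starts from such a run and reaches a contradiction by bounding $\{p_k\}$. Convergence to a solution implies~\eqref{eq:claim}, since $G$ is continuous.

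\begin{theorem}\label{thm:holder}
Under Assumptions~\ref{A1}--\ref{A3}, every run of \GMOPCGM{} converges to a point of $S^*$.
\end{theorem}
\begin{proof}
Suppose not. By~\eqref{eq:blowup}, $\alpha_k=\norm{s_k}/\norm{p_k}=O(\norm{s_k}^{1+\nu})$. Since $s_k\to0$, the norms $\norm{G(z_k)}$ are bounded away from zero, like $\norm{G_k}$. So~\eqref{eq:sandwich} and Lemma~\ref{lem:descent} give, for $k\ge1$,
\[
  \norm{x_{k+1}-x_k}\le\gamma h_k\le\frac{\gamma\alpha_k\lambda_k\norm{G_k}^2}{\norm{G(z_k)}}=O(\norm{s_k}^{1+\nu}).
\]
Hence $\norm{y_k}=O(\norm{s_k}^{\nu(1+\nu)})=o(\norm{s_k})$, because $\nu(1+\nu)>1$. By Lemma~\ref{lem:short}, $\{p_k\}$ is bounded, a contradiction.
\end{proof}

\begin{theorem}\label{thm:restart}
Fix $K\ge1$, and modify \GMOPCGM{} by taking $p_k=-G_k$ whenever its direction is undefined or has norm greater than $K\norm{G_k}$. Under Assumptions~\ref{A1} and~\ref{A2}, every run of this method converges to a point of $S^*$.
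\end{theorem}
\begin{proof}
Condition~\eqref{eq:descent} still holds, and $\norm{p_k}\le K\norm{G_k}$ is bounded.
\end{proof}

\begin{theorem}\label{thm:gcgpm}
Under Assumptions~\ref{A1} and~\ref{A2}, every run of \GCGPM{} with $\alpha_{\min}>(1+\tau)/2$ converges to a point of $S^*$.
\end{theorem}
\begin{proof}
Suppose not. Since $y_k\to0$ and $\norm{p_k}\ge c\inf_j\norm{G_j}>0$, Lemma~\ref{lem:short} applies for all large $k$. So $\{p_k\}$ is bounded, a contradiction.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:gcgpm}, monotonicity can be weakened to $G(z)^T(z-x^*)\ge0$ for all $z\in\R^n$ and $x^*\in S^*$. Its only other use was to bound $\{s_k\}$ through~\eqref{eq:sandwich}. For a failing run, the proof just given bounds $\{p_k\}$ without that step, and $\norm{s_k}\le\beta\norm{p_k}$. This covers continuous pseudomonotone mappings, a case left for future work in~\cite{HAS}.
\end{remark}

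\section{A counterexample}\label{sec:counter}

We now show that Assumption~\ref{A3} cannot be dropped from Theorem~\ref{thm:holder}, or even extended to $\nu=\nu_*$. In this section $n\ge2$ and $\nu=\nu_*$, so that $\nu(1+\nu)=1$ and $3/5<\nu<1$. The constants implied by $O(\cdot)$ are absolute.

The mapping will be a small perturbation of a translate of
\[
  \psi(x)=\norm{x}^{\nu-1}x,\qquad\psi(0)=0.
\]
The first lemma lets us adjust the values of $\psi$ at points of well separated sizes without losing monotonicity.

\begin{lemma}\label{lem:interp}
Let $0<\delta\le1/5$. Let $\xi_j\ne0$ and $e_j$, $j\ge0$, be vectors with $\norm{\xi_{j+1}}\le\norm{\xi_j}/4$ and $\norm{e_j}\le\delta\norm{\xi_j}^\nu$. Then there is a monotone mapping $F$, $\nu$-H\"older on $\R^n$, such that
\[
  F(\xi_j)=\psi(\xi_j)+e_j\quad\text{for all }j,\qquad
  \norm{F(x)-\psi(x)}\le2\delta\norm{x}^\nu\quad\text{for all }x.
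\]
\end{lemma}
\begin{proof}
Put
\[
  F(x)=\psi(x)+\sum_{j\ge0}\max\left\{0,\,1-\frac{2\norm{x-\xi_j}}{\norm{\xi_j}}\right\}e_j.
\]
The $j$th term is supported in a ball on which $\frac12\norm{\xi_j}\le\norm{x}\le\frac32\norm{\xi_j}$. These balls are disjoint and accumulate only at $0$. This gives both displayed properties and the continuity of $F$. The $j$th term has Lipschitz constant at most $2\delta\norm{\xi_j}^{\nu-1}$, which is at most $3\delta\norm{x}^{\nu-1}$ for every $x$ in its ball. The Jacobian of $\psi$ at $x\neq0$ is symmetric, with eigenvalues $\nu\norm{x}^{\nu-1}$ and $\norm{x}^{\nu-1}$.

Take a line $x(t)=a+t\omega$ with $\norm{\omega}=1$ and $0\ne a\perp\omega$. Then $f(t)=F(x(t))$ is locally Lipschitz, and for almost every $t$,
\[
  \omega^Tf'(t)\ge(\nu-3\delta)\norm{x(t)}^{\nu-1}>0,\qquad
  \norm{f'(t)}\le2\norm{x(t)}^{\nu-1}\le2|t|^{\nu-1}.
\]
Integration shows that $F$ is monotone and $\nu$-H\"older, with constant $4/\nu$, on every line that misses the origin. Continuity extends this to the remaining lines.
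\end{proof}

Next we prescribe the run. In the following lemma there is no mapping yet. The vectors $G_k$ and $H_k$ are the intended values of $G(x_k)$ and $G(z_k)$. They are chosen to make the denominator in~\eqref{eq:dir1} positive but very small at every step.

\begin{lemma}\label{lem:orbit}
Let $x_0\in\R^n$ and $0<\eta\le1/128$, and let $g>0$ satisfy
\begin{equation}\label{eq:g}
  g^\nu\in\A,\qquad\tau\le\eta\left(\frac{\gamma\eta^2}{2g}\right)^{\nu}.
\end{equation}
There are vectors $G_k,H_k$ and steps $\alpha_k\in\A$ with the following property. Define $p_k,z_k,x_{k+1}$ by the formulas of \GMOPCGM, using these steps, reading $H_k$ for $G(z_k)$ and omitting $\PG$. Put $\sigma_k=\norm{s_k}$ and $d_k=\norm{x_{k+1}-x_k}$. Then, for all $k$, we have $u_k^Tv_k>0$ and
\begin{enumerate}[label=\textup{(\alph*)}, nosep]
  \item $g/2\le\norm{G_k}\le3g/2$, $\ \norm{H_k}\ge\eta g/2$ and $\sigma_k^\nu\le g$;
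  \item $G_k^Tu_k=-\sigma_k^\nu$ and $H_k^Tu_k=-\eta^2\sigma_k^\nu$;
  \item $0<d_k\le2\eta\sigma_k$ and $\sigma_{k+1}\le\eta d_k$;
  \item for a unit vector $u_k^\perp$ orthogonal to $u_k$,
  \begin{gather*}
    x_k-x_{k+1}=d_k\bigl(u_k^\perp+O(\eta)\bigr),\qquad
    G_k-G_{k+1}=d_k^\nu\bigl(u_k^\perp+O(\eta)\bigr),\\
    H_k-G_k=\sigma_k^\nu\bigl(u_k+O(\eta)\bigr).
  \end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
All of $G_k,H_k,p_k,u_k^\perp$ will lie in one two-dimensional subspace. We proceed by induction, maintaining
\begin{equation}\label{eq:inv}
  \alpha_k\in\A,\qquad G_k^Tu_k=-\sigma_k^\nu,\qquad\norm{G_k-G_0}+\tfrac12\sigma_k^\nu\le\tfrac12g.
\end{equation}
To start, take any $G_0$ of norm $g$, and $\alpha_0=g^\nu$. Then $p_0=-G_0$ and $\sigma_0^\nu=g^{(1+\nu)\nu}=g$, so~\eqref{eq:inv} holds for $k=0$. Now assume~\eqref{eq:inv} for some $k$. It implies the bounds on $G_k$ and $\sigma_k$ in~(a).

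\smallskip
\emph{Choice of $H_k$.} Write $G_k=-\sigma_k^\nu u_k+b_ku_k^\perp$, with $u_k^\perp$ oriented so that $b_k\ge0$, and set
\[
  H_k=-\eta^2\sigma_k^\nu u_k+(b_k+\eta\sigma_k^\nu)u_k^\perp.
\]
Then $\eta\sigma_k^\nu\le\eta\norm{G_k}\le\norm{H_k}\le2g$ and $H_k/\norm{H_k}=u_k^\perp+O(\eta)$. The update is
\[
  x_{k+1}=x_k-d_k\frac{H_k}{\norm{H_k}},\qquad d_k=\frac{\gamma\eta^2\sigma_k^{1+\nu}}{\norm{H_k}}\le2\eta\sigma_k.
\]
Using~\eqref{eq:g} and $\nu(1+\nu)=1$ for the lower bound, and $(2\eta)^\nu\le1/8$ for the upper bound, we get
\begin{equation}\label{eq:d}
  \tau\sigma_k/\eta\le d_k^\nu\le\sigma_k^\nu/8.
\end{equation}
The number $m=b_k-d_k^\nu$ is not zero. For $k=0$ this is because $b_0=0$. For $k\ge1$ we have $\sigma_k^\nu\le d_{k-1}^\nu\le g/8$, so $b_k\ge g/2-g/8>d_k^\nu$.

\smallskip
\emph{Choice of $G_{k+1}$.} For $t\in(0,\tau\sigma_k]$, set
\[
  G_{k+1}=G_k-d_k^\nu u_k^\perp+(t-\tau\sigma_k)u_k,\qquad\text{so that}\qquad v_k=tu_k-d_k^\nu u_k^\perp.
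\]
By~\eqref{eq:d}, $\norm{y_k+d_k^\nu u_k^\perp}\le\eta d_k^\nu$ and $\norm{y_k}\le\sigma_k^\nu/4$. In particular $g/2\le\norm{G_{k+1}}\le3g/2$. Since $u_k^Tv_k=t>0$, both $\lambda_{k+1}$ and $p_{k+1}$ are defined and depend continuously on $t$. As $G_{k+1}^Tu_k^\perp=m$, we have $\norm{P_{k+1}u_k}=|m|/\norm{G_{k+1}}$, and the coefficient of $P_{k+1}u_k$ in~\eqref{eq:dir1} equals
\[
  (1-\lambda_{k+1})u_k^TG_{k+1}-\frac{d_k^\nu m}{t}.
\]
Therefore $\norm{p_{k+1}}\to\infty$ as $t\downarrow0$.

\smallskip
\emph{Choice of $t$ and $\alpha_{k+1}$.} Define
\[
  \sigma_{k+1}=\left(\frac{\lambda_{k+1}\norm{G_{k+1}}^2}{\norm{p_{k+1}}}\right)^{1/\nu},\qquad
  \alpha_{k+1}=\frac{\sigma_{k+1}}{\norm{p_{k+1}}}.
\]
Both are positive continuous functions of $t$ that tend to $0$ with $t$. Since $\A$ accumulates at $0$, the intermediate value theorem gives a $t$ with $\alpha_{k+1}\in\A$ and $\sigma_{k+1}\le\eta d_k$. Fix this $t$. By~\eqref{eq:dir1}, $G_{k+1}^Tu_{k+1}=-\sigma_{k+1}^\nu$. Also $\norm{y_k}+\frac12\sigma_{k+1}^\nu\le(\frac14+\frac1{16})\sigma_k^\nu\le\frac12\sigma_k^\nu$. Thus~\eqref{eq:inv} holds for $k+1$, and the formulas above give (a)--(d) for $k$.
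\end{proof}

\begin{theorem}\label{thm:counter}
Let $n\ge2$, and let $x_0$ be an interior point of a closed convex set $\Gamma\subset\R^n$, for instance $\Gamma=\R^n$. Fix any parameters allowed in Algorithm~\ref{alg}. There is a mapping $G$ that satisfies Assumptions~\ref{A1} and~\ref{A2} and is $\nu_*$-H\"older on $\R^n$, for which \GMOPCGM{} started at $x_0$ is defined at every step and
\[
  \inf_k\norm{G(x_k)}>0,\qquad\inf_k\norm{G(z_k)}>0.
\]
\end{theorem}
\begin{proof}
We take $\eta$ small, depending only on $\rho$, and then $g$ small with $g^\nu\in\A$. Then~\eqref{eq:g} holds, and we use the data of Lemma~\ref{lem:orbit}.

\smallskip
\emph{The mapping.} By~(c), $d_{k+1}\le2\eta^2d_k$, so by~(d) the limits $\bar x=\lim x_k$ and $\bar G=\lim G_k$ exist. Summing the first two relations in~(d) from $k$ onward, and using $2\nu>1$, gives
\begin{equation}\label{eq:asx}
  x_k-\bar x=d_k\bigl(u_k^\perp+O(\eta)\bigr),\qquad G_k-\bar G=d_k^\nu\bigl(u_k^\perp+O(\eta)\bigr).
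\end{equation}
Since $z_k=x_k+\sigma_ku_k$ and $d_k\le2\eta\sigma_k$, these and the third relation in~(d) give
\begin{equation}\label{eq:asz}
  z_k-\bar x=\sigma_k\bigl(u_k+O(\eta)\bigr),\qquad H_k-\bar G=\sigma_k^\nu\bigl(u_k+O(\eta^\nu)\bigr).
\end{equation}
Put
\begin{align*}
  \xi_{2k}&=z_k-\bar x,& e_{2k}&=H_k-\bar G-\psi(\xi_{2k}),\\
  \xi_{2k+1}&=x_k-\bar x,& e_{2k+1}&=G_k-\bar G-\psi(\xi_{2k+1}).
\end{align*}
The mapping $\psi$ is homogeneous of degree $\nu$ and smooth near the unit sphere. Hence
\begin{equation}\label{eq:psi}
  \psi\bigl(r(\omega+O(\eta))\bigr)=r^\nu\bigl(\omega+O(\eta)\bigr)\qquad(r>0,\ \norm{\omega}=1).
\end{equation}
By~(c) and \eqref{eq:asx}--\eqref{eq:psi}, we have $\xi_j\neq0$, $\norm{\xi_{j+1}}=O(\eta)\norm{\xi_j}$ and $\norm{e_j}=O(\eta^\nu)\norm{\xi_j}^\nu$. For small $\eta$, Lemma~\ref{lem:interp} therefore applies with $\delta=O(\eta^\nu)$. Define
\[
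  G(x)=\bar G+F(x-\bar x).
\]
This mapping is monotone and $\nu$-H\"older on $\R^n$, and $G(x_k)=G_k$, $G(z_k)=H_k$ for all $k$.

\smallskip
\emph{The solution and the constraint.} Let $R=(3g)^{1/\nu}$. On the sphere $\norm{x-\bar x}=R$,
\[
  G(x)^T(x-\bar x)\ge R\bigl((1-2\delta)R^\nu-\norm{\bar G}\bigr)\ge R\bigl(\tfrac95g-\tfrac32g\bigr)>0.
\]
So $G$ has a zero within distance $R$ of $\bar x$. Also $\sum_kd_k\le\sigma_0\le R$. The zero and all the $x_k$ thus lie within $2R$ of $x_0$, hence in $\Gamma$ when $g$ is small. So Assumption~\ref{A1} holds, and $\PG$ does not alter any update.

\smallskip
\emph{The line search.} By~(a), $\sigma_k^{1-\nu}\le g^{(1-\nu)/\nu}=g^\nu$. If $g$ is so small that $\zeta\zeta_2g^\nu\le\eta^2$, then~(b) gives
\begin{equation}\label{eq:accept}
  G(z_k)^Tu_k=-\eta^2\sigma_k^\nu\le-\zeta\zeta_2\sigma_k.
\end{equation}
Thus $\alpha_k$ satisfies~\eqref{eq:ls}. On the other hand, (b), (c) and~\eqref{eq:asx} give
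\[
  \bar G^Tu_k=-\sigma_k^\nu\bigl(1+O(\eta^\nu)\bigr),\qquad
  x_k+s_k/\rho-\bar x=(\sigma_k/\rho)\bigl(u_k+O(\eta)\bigr).
\]
By~\eqref{eq:psi} and the bound on $F-\psi$ in Lemma~\ref{lem:interp},
\begin{equation}\label{eq:reject}
  G(x_k+s_k/\rho)^Tu_k=(\sigma_k/\rho)^\nu\bigl(1-\rho^\nu+O(\eta^\nu)\bigr)>0
\end{equation}
for small $\eta$. By monotonicity, $G(x_k+\alpha p_k)^Tp_k>0$ for every $\alpha\ge\alpha_k/\rho$. All elements of $\A$ larger than $\alpha_k$ therefore fail~\eqref{eq:ls}, and the line search returns exactly $\alpha_k$.

\smallskip
By induction on $k$, \GMOPCGM{} applied to $G$ from $x_0$ produces the sequences of Lemma~\ref{lem:orbit}. All its denominators are positive, and~(a) gives $\norm{G(x_k)}\ge g/2$ and $\norm{G(z_k)}\ge\eta g/2$.
\end{proof}

\begin{remark}\label{rem:tol}
The algorithm in~\cite{HAS} stops only when $\norm{G(x_k)}$ or $\norm{G(z_k)}$ is at most a tolerance $\varepsilon$. In the example it never stops if $\varepsilon<\eta g/2$. For any other $\varepsilon$, take $\Gamma=\R^n$ and $x_0=0$, and replace $G(x)$ by $MG(x/M)$ with $M$ large. This multiplies $x_k,z_k,p_k,G_k,H_k$ by $M$ and preserves the inequalities $G(z_k)^Tu_k\le-\zeta\zeta_2\norm{s_k}$ and $G(x_k+s_k/\rho)^Tu_k>0$ from \eqref{eq:accept} and~\eqref{eq:reject}. The steps $\alpha_k$ are unchanged, and again the algorithm never stops.
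\end{remark}

\begin{remark}
The condition $n\ge2$ is needed. If $n=1$, then $P_k=0$ and $p_k=-\lambda_kG_k$ for $k\ge1$, so Lemmas~\ref{lem:fejer} and~\ref{lem:blowup} give convergence under Assumptions~\ref{A1} and~\ref{A2}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Continuity, monotonicity and solvability do not make \GMOPCGM{} converge, contrary to \cite[Theorem~1]{HAS}. For $n\ge2$, its runs converge to a solution on all solvable, monotone, locally $\nu$-H\"older problems if and only if $\nu>(\sqrt5-1)/2$. The original hypotheses do suffice for \GMOPCGM{} with a restart, and for \GCGPM{} as it stands. All three convergence results follow from the fact that a failing run must have $\norm{p_k}\to\infty$.

The counterexample is tuned to one starting point and assumes exact arithmetic, so it does not bear on the numerical results of~\cite{HAS}. We do not know whether \GMOPCGM{} can fail from a set of starting points of positive measure.

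\end{document}
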